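# Concentration of measure and data-dependent weights, with an exact estimate of their effect on the spectrum of $XDX^T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $p\times n$ random matrix $X$ with independent concentrated columns, this article determines how far the spectrum of $XDX^T$ can be moved from its deterministic equivalent when the diagonal matrix $D$ is chosen after seeing $X$. The eigenvalue counting function stays within $O(\sqrt{n+p}\,\log(n+p))$ of its prediction simultaneously for all real diagonal $D$, even after adding an arbitrary diagonal matrix. No sign, size, stability or spectral regularity condition is needed, and the columns may have different covariances. The bound is optimal, logarithm included. When $p\asymp n$ and the entries are independent, standardized and satisfy a log-Sobolev inequality, the largest possible error is asymptotic to $\frac1{2\pi}\sqrt n\log n$.

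## Introduction

Concentration of measure makes it possible to study a data matrix $X=(x_1,\dots,x_n)$ without assuming that the entries of a column are independent. In learning problems, however, the relevant matrix is usually $XDX^T$, with diagonal weights $D$ computed from $X$. The Hessian of a regression loss at a fitted parameter is the standard example. The classical description of the spectrum [SB95] requires $D$ to be independent of $X$. Louart and Couillet [LC21] treat dependent weights when $(X,D)$ is concentrated, $D$ is bounded and changes little when one column is left out, and the resolvent is evaluated away from the spectrum. We ask what remains true with no hypothesis on $D$.

The answer is easiest to state when $X$ has independent standard Gaussian entries and $p\asymp n$. Let $\nu_D$ be the deformed Marchenko–Pastur law, of total mass $p$, obtained by treating $D$ as deterministic. We will see that, in probability,
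$$
\sup_{D\text{ diagonal}}\ \sup_{E\in\mathbb R}\Big|\#\{k:\lambda_k(XDX^T)\le E\}-\nu_D((-\infty,E])\Big|=\Big(\frac1{2\pi}+o(1)\Big)\sqrt n\,\log n .
$$
The constant depends neither on $p/n$ nor, within the log-Sobolev class, on the law of the entries (Theorem 5.2). An upper bound of the same order holds for general concentrated columns (Theorem 4.2). These are the two main results.

A heuristic explains the constant. After smoothing over about $\sqrt n$ eigenvalues, the error for one $D$ is nearly Gaussian with variance $V=\log n/(2\pi^2)$. Perturbations of the weights of relative size below $n^{-1/4}$ hardly matter, which leaves $e^H$ distinct choices with $H=\frac14n\log n$. The displayed value is $\sqrt{2HV}$, as for a branching random walk [DS88].

For deterministic weights, optimal local laws on regular spectral domains are proved in [KY17] and, under concentration of quadratic forms, in [FMPW26, MM26]. Columns with different covariances are studied in [Lou21]. For one real Wigner matrix, the largest counting error in the bulk is asymptotic to $\frac{\sqrt2}{\pi}\log n$ [BLZ23]. For dependent weights, [LM21] computes limiting Hessian spectra, and [AMS25, Proposition 3] proves macroscopic convergence uniformly over the parameters of a Gaussian model. To our knowledge, neither the true order of the uniform error nor its constant was known.

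The proof reveals the columns one at a time. It is a discrete version of the method of characteristics [HL19], also used for two resolvents in [CES24], and is related to the barrier method of [BSS12, SV13]. The lower bound combines a second moment estimate with concentration, an idea that goes back to [Fri90].

We first introduce the hypotheses and the deterministic equivalent **(I)** and describe the effect of revealing one column **(II)**. This gives Gaussian tails for deterministic weights **(III)**, from which we pass to all weights **(IV)**. We then compute the exact constant **(V)**. Three lemmas used in that last section are proved in the appendix.

## 1. Hypotheses, notations and deterministic equivalent

We write $m=n+p$, $\mathcal D_n$ for the real diagonal $n\times n$ matrices, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The usual factor $1/n$ is absorbed in $D=\operatorname{Diag}(d_i)$. Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on the constant $K$ below. We may assume that $m$ is large.

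**Assumption 1.1.** The columns $x_i\in\mathbb R^p$ are independent. The matrices $\Sigma_i=\mathbb E[x_ix_i^T]$ satisfy $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$ for some $1\le\kappa\le K$. With $\zeta_i(Y)=x_i^TYx_i-\operatorname{Tr}\Sigma_iY$, for every deterministic real $Y$ and every $q\ge1$,
$$\|\zeta_i(Y)\|_{L^q}\le K\big(\sqrt q\,\|Y\|_F+q\|Y\|\big).$$

This is the Hanson–Wright inequality. It holds when $\|\mathbb Ex_i\|\le O(1)$ and $x_i\propto\mathcal E_2$ in the notation of [LC21], meaning that the 1-Lipschitz observations of $x_i$ have uniformly sub-Gaussian fluctuations. Convex observations suffice [Ada15]. It also holds for independent centered sub-Gaussian entries [RV13]. Expanding the exponential gives, for complex $Y$,
$$\mathbb E e^{\operatorname{Re}\zeta_i(Y)}\le e^{C\|Y\|_F^2}\qquad\text{if }\|Y\|\le c.\tag{1}$$

If $Y$ is complex symmetric and $\Gamma=-\operatorname{Im}Y\succ0$, then $G=Y^{-1}$ satisfies
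$$\operatorname{Im}G=G\Gamma G^*=G^*\Gamma G,\qquad\|G\|\le\|\Gamma^{-1}\|.\tag{2}$$
We let $\operatorname{Arg}Y$ be the sum of the arguments, taken in $(-\pi,0)$, of the eigenvalues of $Y$. It is a continuous determination of $\arg\det Y$. For scalars, $\arg$ is the principal value.

**Definition/Proposition 1.2.** *Let $B$ be real symmetric and $D\in\mathcal D_n$. There is a unique holomorphic $\delta:\mathbb C^+\to(\mathbb C^+)^n$ such that*
$$\delta_i=\operatorname{Tr}\Sigma_i\tilde Q,\qquad\tilde Q(z)=\Big(B-z+\sum_ja_j\Sigma_j\Big)^{-1},\qquad a_j=\frac{d_j}{1+d_j\delta_j}.\tag{3}$$
*The function $\operatorname{Tr}\tilde Q$ is the Stieltjes transform of a measure $\nu_{B,D}$ of mass $p$, and*
$$\int\arg(\lambda-z)\,d\nu_{B,D}(\lambda)=\operatorname{Arg}\tilde Q^{-1}+\sum_i\big(\arg(1+d_i\delta_i)-\operatorname{Im}(a_i\delta_i)\big).\tag{4}$$

*Proof.* If $\operatorname{Im}\delta_j\ge0$, then $\operatorname{Im}a_j\le0$. The iterates of (3) started at $0$ are therefore holomorphic in $z$, take values in $(\mathbb C^+)^n$, and are bounded by $Kp/\operatorname{Im}z$. For large $\operatorname{Im}z$ the iteration is a contraction on this range. By Vitali's theorem it converges on all of $\mathbb C^+$. The coordinates of the limit are nonconstant, so they take values in $\mathbb C^+$. Uniqueness follows by analytic continuation.

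The measure exists because $\operatorname{Im}\operatorname{Tr}\tilde Q>0$ and $-\mathrm iy\operatorname{Tr}\tilde Q(\mathrm iy)\to p$. Finally, $\log\det\tilde Q^{-1}+\sum_i(\log(1+d_i\delta_i)-a_i\delta_i)$ has derivative $-\operatorname{Tr}\tilde Q$. The two sides of (4) thus have the same gradient, and both tend to $-p\pi/2$ as $z=\mathrm iy\to\infty$. ∎

**Definition 1.3 (Discrepancy).** With $H=B+XDX^T$ and $Q(z)=(H-z)^{-1}$, set
$$\Delta(B,D)=\#\{k:\lambda_k(H)\le0\}-\nu_{B,D}((-\infty,0]),\qquad\operatorname{Disc}(B,D)=\sup_{E\in\mathbb R}|\Delta(B-EI,D)|.$$

The function $\pi\mathbf 1_{t\le0}+\arg(t-\mathrm i)+t/(1+t^2)$ is $O(1/(1+t^2))$. Hence, for any finite positive measure $\mu$ with Stieltjes transform $g_\mu$ and any $\eta>0$,
$$\mu((-\infty,0])=-\frac1\pi\Big(\int\arg(\lambda-\mathrm i\eta)\,d\mu+\eta\operatorname{Re}g_\mu(\mathrm i\eta)\Big)+O\big(\eta\operatorname{Im}g_\mu(\mathrm i\eta)\big).\tag{5}$$

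**Remark 1.4 (Normalization).** Call $(B,D)$ *normalized at level $\eta$* if $\operatorname{Im}\operatorname{Tr}\tilde Q(\mathrm i\eta)=1$. In that case $\operatorname{Im}\delta_i(\mathrm i\eta)\in[\kappa^{-1},\kappa]$. Multiplying $B,D,z$ by $\rho>0$ divides $\delta$ and $\tilde Q$ by $\rho$ and leaves $\Delta$ unchanged. If $\nu_{B,D}(\{0\})=0$, the function $y\mapsto y\operatorname{Im}\operatorname{Tr}\tilde Q(\mathrm iy)$ increases continuously from $0$ to $p$. For each $\eta<p$, some positive multiple of $(B,D)$ is then normalized at level $\eta$.

## 2. Variation of the resolvent when one column is revealed

Fix $B$, $D$, and numbers $1\le u\le c_0\eta$, where $c_0$ is a small constant. Fix also complex numbers $\delta_i$, not necessarily solving (3), with $v_i=\operatorname{Im}\delta_i\in[\kappa^{-1},\kappa]$. Put $a_i=d_i/(1+d_i\delta_i)$ and $w_i=|a_i|^2v_i^2\le1$. For a set $R\subset[n]$ of unrevealed columns, define
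$$G_R=\Big(B-\mathrm i\eta+\sum_{i\notin R}d_ix_ix_i^T+\sum_{i\in R}a_i\Sigma_i\Big)^{-1},$$
$$L_R=\operatorname{Arg}G_R^{-1}+\sum_{i\in R}\big(\arg(1+d_i\delta_i)-\operatorname{Im}(a_i\delta_i)\big).$$
Thus $M=G_{[n]}$ is deterministic and $G_\emptyset=Q(\mathrm i\eta)$. Set
$$W_R=\sum_{i\in R}w_i,\qquad N_R=W_R+\frac\eta{\kappa^2},\qquad\chi_R=\frac1{N_R}+\frac{u^2}{N_R^2}.$$
We drop the index $R$ when it is clear. The matrix $\Gamma=-\operatorname{Im}G^{-1}=\eta I+\sum_{i\in R}(w_i/v_i)\Sigma_i$ satisfies $\kappa^{-2}WI\preceq\Gamma-\eta I\preceq\kappa^2WI$. Therefore
$$\Gamma\succeq\kappa^{-2}NI,\qquad\Gamma-\eta I\preceq\frac WN\,\Gamma.\tag{6}$$
Removing $i$ from $R$ decreases $N$ by $w_i$. Whatever the order of removal, comparison with an integral gives
$$\sum\frac{w_i}N\le C\log m,\qquad\sum w_i\chi\le C(\log m+c_0u).\tag{7}$$

Let $y_j=N(\operatorname{Tr}\Sigma_jG-\delta_j)$. We call $R$ *good* if $|y_j|\le u$ for all $j\in[n]$. For $i\in R$, a subscript $+$ refers to $R\setminus\{i\}$, and $G^\circ=(G^{-1}-a_i\Sigma_i)^{-1}$.

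**Lemma 2.1.** *Condition on the revealed columns. Suppose that $R$ is good and $i\in R$, and let $A$ be complex symmetric with $\|A\|\le4K$. Put $t=\operatorname{Tr}(AG\Sigma_iG)$ and $Y=Na_i(G^\circ AG^\circ-a_itG^\circ)$. Then*
$$N\operatorname{Tr}A(G_+-G)=a_i^2t\,y_i-\zeta_i(Y)+r,\qquad L_+-L=\operatorname{Im}\big(a_i\zeta_i(G^\circ)\big)+r',$$
*where $|t|+\|Y\|\le C/N$, $\|Y\|_F^2\le Cw_i/N$, and*
$$\mathbb Ee^{\lambda(|r|+|r'|)}\le e^{C\lambda w_i\chi}\qquad(0\le\lambda\le cN).$$

*Proof.* Drop the index $i$ and write $s=\sqrt w\asymp|a|$. We may assume $d\ne0$. By (2), (6), goodness and the identity $G^\circ-G=aG^\circ\Sigma G$,
$$\|G\|+\|G^\circ\|\le C/N,\qquad\|G\|_F^2+\|G^\circ\|_F^2\le C/N,\qquad\|G^\circ-G\|_F\le CsN^{-3/2}.\tag{8}$$
This gives the bounds on $t$ and $Y$. By Assumption 1.1, the variable $\tau=|\zeta(G^\circ)|+N|\zeta(G^\circ AG^\circ)|$ satisfies
$$\mathbb P(\tau>h)\le Ce^{-cN\min(h,h^2)}.\tag{9}$$

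Let $\xi=x^TG^\circ x-\delta=y/N+\zeta(G^\circ)+O(s/N)$. The Sherman–Morrison formula reads
$$G_+-G=aG^\circ\Sigma G-\hat a\,G^\circ xx^TG^\circ,\qquad\hat a=\frac1{1/d+x^TG^\circ x}=\frac a{1+a\xi}.\tag{10}$$
Since $\operatorname{Im}(x^TG^\circ x)\ge cN\|G^\circ x\|^2$, we always have
$$|\hat a|\,\|G^\circ x\|^2\le C/N.\tag{11}$$
From (8) and (10),
$$N\operatorname{Tr}A(G_+-G)=a\Big(Nt+O(s/N)-\frac{Nt+N\zeta(G^\circ AG^\circ)+O(s/N)}{1+a\xi}\Big).$$
Differentiating along the segment from $G^{-1}$ to $(G^\circ)^{-1}$ shows that $\operatorname{Arg}$ changes by $-\operatorname{Im}(a\operatorname{Tr}\Sigma G)+O(w/N)$. The rank-one update then adds $\arg(1+dx^TG^\circ x)$. Hence
$$L_+-L=\arg(1+a\xi)-\operatorname{Im}(ay/N)+O(w/N).$$

If $s\tau$ is below a small constant, then $|a\xi|\le1/2$, and Taylor expansion gives $|r|+|r'|\le Cw(\chi+\tau^2)$. Otherwise both increments are $O(1)$, by (11) and the boundedness of $\arg$, so $|r|+|r'|\le Cs\tau$. In both cases
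$$|r|+|r'|\le C(w\chi+T),\qquad T=\min(w\tau^2,s\tau).$$
For $\lambda\le cN$, (9) gives $\mathbb Ee^{\lambda T}\le1+\lambda w\,\mathbb E[\tau^2e^{\lambda\min(\tau,\tau^2)}]\le1+C\lambda w/N$. ∎

By (1) and Cauchy–Schwarz, for complex $|\omega|\le cN$,
$$\mathbb Ee^{\operatorname{Re}\omega(r-\zeta_i(Y))}\le\exp\big(C|\omega|w_i\chi+C|\omega|^2\|Y\|_F^2\big).\tag{12}$$
We will apply this through the function
$$\varphi(y)=\frac1{2\pi}\int_0^{2\pi}e^{\operatorname{Re}(e^{\mathrm it}y)}\,dt,\qquad y\in\mathbb C.$$
It is an increasing log-convex function of $|y|$, with $\varphi'\le\varphi$ and $\varphi(y)\ge e^{|y|/2}/3$. For $|h|\le1$ it satisfies $\varphi(y+h)\le(1+|h|^2)\varphi(y)+\nabla\varphi(y)\cdot h$.

## 3. Linear concentration of the resolvent for deterministic weights

**Proposition 3.1.** *In the setting of Section 2, assume $C\log m\le u\le c_0\eta$ and $|\operatorname{Tr}\Sigma_jM-\delta_j|\le1/(n+\eta)$ for all $j$. Let $A$ be deterministic and real symmetric, with $\|A\|\le1$. With probability at least $1-Ce^{-cu^2/\log m}$,*
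$$\eta|\operatorname{Tr}(G_\emptyset-M)|+\eta|\operatorname{Tr}A(G_\emptyset-M)|+|L_\emptyset-L_{[n]}|\le Cu.$$

Since the covariances differ, the order in which the columns are revealed matters. We choose it greedily, as in [BSS12].

*Proof.* Let $A_0=I$, $A_j=\Sigma_j$ for $j\in[n]$, and $A_{n+1}=A$. Extend the definition of $y_j$ by $y_j=N\operatorname{Tr}A_j(G-M)$ for $j\in\{0,n+1\}$. Start from $R=\{i:d_i\ne0\}$ and remove indices one by one, stopping if $\max_j|y_j|>u$. With $t_j=|y_j|/v_j$ and a small constant $\alpha$, consider the potential
$$\Psi=\frac1N\sum_{j\in R}w_j\varphi(t_j)+\frac1{2(n+2)}\sum_{j=0}^{n+1}\varphi(\alpha y_j)=\Psi_1+\Psi_2.$$
Initially $\Psi\le C$. By Lemma 2.1, removing $i$ changes $y_j$ by
$$h_{ji}+O(w_i\chi)+\frac{N_+}N\big(r_j-\zeta_i(Y_j)\big),\qquad h_{ji}=-\frac{w_i}Ny_j+a_i^2\operatorname{Tr}(A_jG\Sigma_iG)\,y_i.\tag{13}$$

*Choice of the column.* Let $\Psi^{(i)}$ be the potential of $R\setminus\{i\}$ evaluated at the values $y_j+h_{ji}$. Since $|h_{ji}|\le Cw_iu/N$,
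$$\Psi^{(i)}\le(1+Cw_i\chi)\Psi+\ell_i+\ell_i'-\frac{w_i\varphi(t_i)}{2N}.$$
Here $\ell_i,\ell_i'$ are the differentials of $\Psi_1,\Psi_2$ in the direction $(h_{ji})_j$. The last term accounts for deleting the summand $j=i$.

For $i,j\in R$, let $k_{ji}=w_i\operatorname{Tr}(\Sigma_jG\Sigma_iG^*)/(v_iv_j)\ge0$. As $G$ is symmetric, $|\operatorname{Tr}(\Sigma_jG\Sigma_iG)|\le\operatorname{Tr}(\Sigma_jG\Sigma_iG^*)$, and $w_jk_{ji}$ is symmetric in $(i,j)$. By (2) and (6),
$$\sum_{i\in R}k_{ji}=\frac{\operatorname{Tr}\Sigma_jG(\Gamma-\eta I)G^*}{v_j}\le\frac WN\Big(1+\frac{Cu}N\Big).$$
Symmetry and the monotonicity of $\varphi'$ give $\sum w_jk_{ji}\varphi'(t_j)t_i\le\sum w_jk_{ji}\varphi'(t_j)t_j$. Consequently
$$\sum_{i\in R}\ell_i\le\frac1N\sum_{j\in R}w_j\varphi'(t_j)\Big(\sum_{i\in R}k_{ji}t_i-\frac WNt_j\Big)\le CW\chi\Psi.$$

Next let $\bar t=W^{-1}\sum_{i\in R}w_it_i$. For $\alpha$ small enough, $\alpha\sum_{i\in R}|a_i^2\operatorname{Tr}(A_jG\Sigma_iG)y_i|\le W\bar t/N$. By convexity, the total first-order change of $\varphi(\alpha y_j)$ is at most
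$$\frac WN\varphi'(\alpha|y_j|)(\bar t-\alpha|y_j|)\le\frac WN\varphi(\bar t)\le\Psi_1.$$
Thus $\sum_i\ell_i'\le\Psi_1/2$, which the deleted summands cancel. We obtain $\sum_{i\in R}(\Psi^{(i)}-\Psi)\le CW\chi\Psi$. Hence some $i\in R$ satisfies $\Psi^{(i)}\le(1+Cw_i\chi)\Psi$. We remove the smallest such $i$. The choice depends only on revealed columns, so the conditional law of $x_i$ is its original law.

*Fluctuations.* The ratio $\Psi_+/\Psi^{(i)}$ is an average of variables $\exp(\operatorname{Re}\omega(y_{j,+}-y_j-h_{ji}))$ with $|\omega|\le C$. The averaging measure does not depend on $x_i$. For $1\le\lambda\le c\eta$, Jensen's inequality and (12) give
$$\mathbb E\Psi_+^\lambda\le\Psi^\lambda\exp\big(C\lambda w_i\chi+C\lambda^2w_i/N\big).$$
If the procedure stops, then $\Psi\ge e^{\alpha u/2}/(6(n+2))$. By optional stopping and (7), this has probability at most
$$\exp\big(-\lambda(\alpha u/2-C\log m-Cc_0u)+C\lambda^2\log m\big).$$
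With $c_0$ small and $\lambda=cu/\log m$, this is at most $e^{-cu^2/\log m}$. If the procedure does not stop, the two trace bounds hold.

Finally, Lemma 2.1 and (1) give $\mathbb Ee^{\pm\lambda(L_+-L)}\le\exp(C\lambda w_i\chi+C\lambda^2w_i/N)$ before stopping. The same $\lambda$ yields the bound on $L_\emptyset-L_{[n]}$. ∎

**Corollary 3.2.** *For deterministic $B,D$ and $t\ge C\log m$,*
$$\mathbb P(|\Delta(B,D)|>t)\le Ce^{-ct^2/\log m}.$$

*Proof.* Take $u=ct$ and $\eta=u/c_0$. We may assume $\eta<p$, since $|\Delta|\le p$. If $\nu_{B,D}(\{0\})=0$, normalize at level $\eta$ and take $\delta=\delta(\mathrm i\eta)$. Apply (5) to $\nu_{B,D}$ and to the eigenvalue counting measure. By (4), $|\Delta|\le C\eta\le t$ on the event of Proposition 3.1. In general, replace $B$ by $B-EI$, let $E\downarrow0$ outside the atoms of $\nu_{B,D}$, and use Fatou's lemma. ∎

## 4. Concentration of the spectrum for all weights at once

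Write $\theta=(\Lambda,D)\in\mathcal D_p\times\mathcal D_n\simeq\mathbb R^m$. This parameter space is unbounded and $\Delta$ is discontinuous. The next lemma nevertheless reduces it to finite sets.

**Lemma 4.1.** *For every $t\ge0$,*
$$\mathbb P\Big(\sup_\theta|\Delta(\theta)|>t+C\log m\Big)\le\sup_\Theta\mathbb P\Big(\max_{\theta\in\Theta}|\Delta(\theta)|>t\Big),$$
*where $\Theta$ ranges over deterministic sets of at most $m^{9m}$ parameters with $\nu_\theta(\{0\})=0$. The same holds with $\Lambda$ restricted to multiples of $I$ on both sides.*

*Proof.* Take $u=C\log m$ with $C$ large, and $\eta=u/c_0$. We may assume $\eta<p$. Cover $\mathbb R^m$ by at most $(5m^7)^m$ open boxes whose sides have length at most $2m^{-7}$ in the coordinates $\arctan\theta_j$. Keep the boxes containing a parameter $\theta^*$ normalized at level $\eta$.

Fix such a box and freeze $\delta=\delta^{\theta^*}(\mathrm i\eta)$, so that $|\delta_i|\le Km$. For $\theta$ in the box, define $M$ and $L_{[n]}$ with this $\delta$. We claim that $\operatorname{Tr}M$, $\operatorname{Tr}\Sigma_jM$ and $L_{[n]}$ have partial derivatives $O(m^3)$ in the arctangent coordinates.

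- If $d_i=\tan\phi$, then $|\cos\phi+\delta_i\sin\phi|\ge c/m$. Thus $a_i$ and $\arg(1+d_i\delta_i)$ have derivatives $O(m^2)$. As $\|M\|\le1$, the claim follows for this coordinate.
- If $\Lambda_{kk}=\tan\phi$, the derivatives of $M$ and $\operatorname{Arg}M^{-1}$ are $-(1+\Lambda_{kk}^2)Me_ke_k^TM$ and $(1+\Lambda_{kk}^2)\operatorname{Im}M_{kk}$. Since $\|M^{-1}-\Lambda\|\le Cm$, we have $\|M\Lambda\|\le Cm$, hence $(1+\Lambda_{kk}^2)\|Me_k\|^2\le Cm^2$. Together with (2), this proves the claim.

These quantities therefore vary by $O(m^{-3})$ on the box, and Proposition 3.1 applies at each of its points $\theta$. By (5), with probability above $1/2$ the number of nonpositive eigenvalues of $H_\theta$ is $\nu_{\theta^*}((-\infty,0])+O(\log m)$. By Corollary 3.2, with probability above $1/2$ it is $\nu_\theta((-\infty,0])+O(\log m)$. Hence the deterministic function $\theta\mapsto\nu_\theta((-\infty,0])$ oscillates by $O(\log m)$ on the box.

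In each box choose sequences $\theta_j^-,\theta_j^+$ tending to its lowest and highest corners, which may be at infinity. A small scalar shift of $\Lambda$ ensures that their measures have no atom at $0$. Let $\Theta_j$ collect these points. Any $\theta$ in the box satisfies $H_{\theta_j^-}\preceq H_\theta\preceq H_{\theta_j^+}$ for large $j$, so
$$|\Delta(\theta)|\le C\log m+\liminf_j\max_{\Theta_j}|\Delta|.$$
Remark 1.4 extends this to all $\theta$ with $\nu_\theta(\{0\})=0$, and right continuity in $E$ extends it to all $\theta$. Fatou's lemma concludes. For scalar $\Lambda$, use boxes whose first $p$ sides coincide and choose $\theta_j^\pm$ with scalar $\Lambda$. ∎

**Theorem 4.2 (Arbitrary weights).** *Under Assumption 1.1, with probability at least $1-e^{-m}$,*
$$\sup_{\Lambda\in\mathcal D_p,\ D\in\mathcal D_n}\operatorname{Disc}(\Lambda,D)\le C\sqrt m\,\log m.$$

*Proof.* The shift by $E$ is absorbed in $\Lambda$. Apply Lemma 4.1 and Corollary 3.2 with $t$ a large multiple of $\sqrt m\log m$, so that $Cm^{9m}e^{-ct^2/\log m}\le e^{-m}$. ∎

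Integration by parts gives $|\operatorname{Tr}(Q(z)-\tilde Q(z))|\le C\sqrt m\log m/\operatorname{Im}z$ for all $\Lambda,D,z$ on the same event. Other linear observations of the resolvent satisfy a similar bound.

**Proposition 4.3.** *Fix a real symmetric $A$ with $\|A\|\le1$. With probability at least $1-e^{-m}$,*
$$|\operatorname{Tr}A(Q(z)-\tilde Q(z))|\le\frac{C\sqrt m\log m}{\operatorname{Im}z}$$
*for all diagonal $\Lambda,D$ and all $z\in\mathbb C^+$ such that $\|\Lambda\|,\|D\|,|z|,1/\operatorname{Im}z\le m$ and $\operatorname{Im}z\cdot\operatorname{Im}\operatorname{Tr}\tilde Q(z)\ge C\sqrt m\log m$.*

*Proof.* For one triple $(\Lambda,D,z)$, absorb $\operatorname{Re}z$ in $\Lambda$, rescale by $\operatorname{Im}\operatorname{Tr}\tilde Q(z)$ and apply Proposition 3.1. Take a union bound over $m^{Cm}$ admissible triples, chosen to approximate every admissible triple within $m^{-10}$, both in its coordinates and in the value of $\operatorname{Tr}A\tilde Q$. With probability at least $1-e^{-2m}$ we have $\|X\|_F^2\le Cm^2$. The approximation then changes $\operatorname{Tr}AQ$ by $O(m^{-5})$. ∎

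**Remark 4.4 (Comparison with [LC21]).** That paper estimates $\mathbb EQ$ in Frobenius norm away from the spectrum, without a lower bound on $\Sigma_i$. Our statements concern each realization inside the spectrum and do not contain that estimate.

Its joint concentration and leave-one-out conditions on the weights would not improve the power $\sqrt n$. Take $X$ standard Gaussian, $p=n$ and $nd_i=2+\tanh(\|x_i\|-\sqrt n)$, a Lipschitz function of $x_i$ alone. Then $\operatorname{Tr}XDX^T-\int\lambda\,d\nu_{0,D}=\sum_id_i(\|x_i\|^2-n)$ has mean of order $\sqrt n$ and bounded variance. Both spectra are bounded with high probability, so $\operatorname{Disc}(0,D)\ge c\sqrt n$.

**Example 4.5 (Hessians).** The Hessian of $\beta\mapsto\sum_if_i(x_i^T\beta)+\sum_kg_k(\beta_k)$ has the form $\Lambda+XDX^T$. Theorem 4.2 gives its counting function, and in particular its Morse index, within $C\sqrt m\log m$. One event covers all $\beta$, all twice differentiable losses and separable penalties, and all labels.

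## 5. Exact size of the largest discrepancy

**Assumption 5.1.** We have $K^{-1}\le p/n\le K$. The entries of $X$ are independent, centered and of variance one. Each satisfies the log-Sobolev inequality $\operatorname{Ent}(f^2)\le K\,\mathbb E[f'^2]$.

Assumption 1.1 then holds with $\kappa=1$, after enlarging $K$.

**Theorem 5.2 (Exact asymptotics).** *Under Assumption 5.1, as $n\to\infty$,*
$$\frac1{\sqrt n\log n}\sup_{D\in\mathcal D_n}\operatorname{Disc}(0,D)\longrightarrow\frac1{2\pi}\qquad\text{in probability}.$$
*The same limit holds for the supremum over $I\preceq nD\preceq CI$, for a suitable constant $C$.*

For instance, let $X$ be Gaussian with $p\ge n$, so that $\beta\mapsto X^T\beta$ is onto. The Hessians of the logistic loss then realize all positive weights up to a common factor, and they attain this limit.

### 5.1 A martingale representation

Let $u=C_1\sqrt{n\log n}$ with $C_1$ large, and $\eta=u/c_0$. Consider $\theta=(bI,D)$ normalized at level $\eta$. All the $\delta_i$ equal one number $\delta$, and
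$$\operatorname{Im}\delta=1,\qquad M=\frac\delta pI,\qquad w_i=|a_i|^2=-\operatorname{Im}a_i.$$
In particular the $a_i$ lie on a fixed circle.

We now reveal the columns in their natural order, and index by $k$ the objects attached to $R=\{k+1,\dots,n\}$. Thus $N_k=\eta+\sum_{i>k}w_i$ and $\Gamma_k=N_kI$. The imaginary part of (3) gives $N_0=p/|\delta|^2\le p$. With $G^\circ$ the intermediate matrix between $G_{k-1}$ and $G_k$, let
$$A_k=\operatorname{Im}(a_kG^\circ),\qquad S(j,k)=\sum_{j<l\le k}\zeta_l(A_l).$$
The real symmetric matrix $A_k$ depends only on $x_1,\dots,x_{k-1}$, and $\|A_k\|\le1/N_k$. For a deterministic matrix $A$, put $\psi_k(A)=\log\mathbb Ee^{\zeta_k(A)}$.

The following three lemmas are proved in the appendix. The first removes the logarithm from the exponent of Proposition 3.1.

**Lemma 5.3.** *With probability at least $1-Ce^{-cu^2}$, we have $N_k|\operatorname{Tr}G_k-\delta|\le u$ for all $k$, and*
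$$\Delta(\theta)=-\frac1\pi S(0,n)+O(u).$$

**Lemma 5.4.** *Let $\theta'$ be a second normalized parameter. Let $(G_k',a_k',\delta')$ be either its objects or their complex conjugates. Put*
$$\tilde P_k=\Big(\frac p{\delta\delta'}-\sum_{i\le k}a_ia_i'\Big)^{-1}.$$
*Then $|\tilde P_k|\le(N_kN_k')^{-1/2}$. With probability at least $1-Ce^{-cu^2}$,*
$$|\operatorname{Tr}G_kG_k'-\tilde P_k|\le Cu\log n/N_k^2$$
*for every $k$ such that $1/4\le N_l'/N_l\le4$ for all $l\le k$.*

The constants in these two lemmas do not depend on $C_1$.

**Lemma 5.5.** *Let $\varepsilon\in(0,\frac12]$ and let $A$ be real symmetric, with $\|A\|\le c\varepsilon$, $\|A\|_F\le F$ and $\sum_jA_{jj}^2\le\varepsilon^2F^2$. Then $|\psi_k(A)-\|A\|_F^2|\le C\varepsilon F^2$.*

Fix a set $\Theta$ of at most $m^{9m}$ normalized parameters. All estimates below are uniform in $\Theta$. Let $\Omega$ be the event that Lemmas 5.3 and 5.4 hold for all $\theta,\theta'\in\Theta$ and that, for all $\theta\in\Theta$,
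$$\sum_j|(G_k)_{jj}-\delta/p|\le C\sqrt n\log n/N_k\qquad\text{whenever }N_k\ge\sqrt n\log^2n.\tag{14}$$
Note that $G_k$ is itself a resolvent at $\mathrm iN_k$, with weights $d_i\mathbf 1_{i\le k}$ and the same $M$. So (14) follows from Proposition 3.1 and a union bound over $\theta$, $k$ and the $2^p$ diagonal sign matrices. For $C_1$ large, $\mathbb P(\Omega)\to1$.

Put $\vartheta_k=\min(1,u\log n/N_k)$, so that $\sum_kw_k\vartheta_k/N_k=O(\log\log n)$. On $\Omega$, (2), (8) and Lemma 5.4 give
$$\|A_k\|_F^2\le\frac{Cw_k}{N_k},\qquad2\|A_k\|_F^2=\frac{w_k}{N_k}-\operatorname{Re}(a_k^2\tilde P_{k-1})+O\Big(\frac{w_k\vartheta_k}{N_k}\Big),\tag{15}$$
where $\tilde P$ corresponds to $G'=G$.

Call $k$ *regular* if $\sqrt n\log^2n\le N_k\le N_0/\log n$. At regular times, (14) and $\|G_{k-1}\|\le1/N_k$ give
$$\sum_j(A_k)_{jj}^2\le Cw_k\Big(\frac1{N_0}+\frac{\sqrt n\log n}{N_k^2}\Big)\le\frac{Cw_k}{N_k\log n}.\tag{16}$$
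The other times contribute $O(\log\log n)$ to $\sum w_k/N_k$. We use Lemma 5.5 at regular times and (1) at the others. On $\Omega$, uniformly for $|\lambda|\le2\sqrt n$, this gives
$$\sum_{j<l\le k}\psi_l(\lambda A_l)=\lambda^2\sum_{j<l\le k}\|A_l\|_F^2+o(n\log n).\tag{17}$$

### 5.2 Upper bound

**Lemma 5.6.** *Let $j<k$, $1\le h\le\frac14\min_\Theta N_k^\theta$ and $\sqrt n\le\lambda\le2\sqrt n$. Suppose that on $\Omega$ we have $2\sum_{j<l\le k}\|A_l^\theta\|_F^2\le V$ for all $\theta\in\Theta$. Then on $\Omega$, outside an event of probability $e^{-n}$,*
$$\max_\Theta|S^\theta(j,k)|\le\frac n{2\lambda}\log\frac nh+\frac{\lambda V}2+o(\sqrt n\log n).$$

*Proof.* Cut the circle containing the $a_i$ into arcs of length at most $\sqrt{h/n}$. Fix a point $a^0$ in each product of $n$ arcs. Partition $\Theta$ into cells by specifying this product, the value of $\operatorname{Im}\sum_ia_i\bar a_i^0$ within $1$, and $\delta$ within $1/p$. The logarithm of the number of cells is at most $\frac n2\log(n/h)+O(n)$.

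Let $\theta,\theta'$ lie in the same cell. Then $\|a-a'\|^2\le h$, so $|\sqrt{N_l'}-\sqrt{N_l}|\le\sqrt h$, and Lemma 5.4 applies up to time $k$. Moreover $p/(\delta\bar\delta')$ and $N_0'$ both equal $N_0+O(1)$. Polarization for the real part, and expansion around $a^0$ for the imaginary part, give $\sum_{i\le n}a_i\bar a_i'=N_0-\eta+O(h)$. Hence, for $l\le k$,
$$\frac p{\delta\bar\delta'}-\sum_{i\le l}a_i\bar a_i'=\eta+O(h)+\sum_{i>l}a_i\bar a_i'=N_l+O(\sqrt{hN_l}).$$
Expanding the square and using Lemma 5.4, we get on $\Omega$
$$\|G_l^\theta-G_l^{\theta'}\|_F^2\le\frac C{N_l}\Big(\sqrt{h/N_l}+\vartheta_l\Big),\qquad\text{so}\qquad\sum_{l\le k}\|A_l^\theta-A_l^{\theta'}\|_F^2\le C\log\log n.$$

For predictable real matrices $Y_l$ of small norm, $\exp\sum_l(\zeta_l(Y_l)-\psi_l(Y_l))$ has mean one. Apply Markov's inequality with $Y_l=\pm c\eta(A_l^\theta-A_l^{\theta'})$, use (1), and take a union bound over pairs. This shows that $S^\theta(j,k)$ oscillates by $O(\sqrt{n\log n}\,\log\log n)$ on each cell. Now apply Markov's inequality with $Y_l=\pm\lambda A_l^\theta$ to one representative of each cell, and use (17). ∎

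*Proof of the upper bound in Theorem 5.2.* For $G'=G$ we have $\tilde P_{k-1}/\tilde P_k=1-a_k^2\tilde P_{k-1}$. Therefore
$$-\sum_k\operatorname{Re}(a_k^2\tilde P_{k-1})=\log\Big|1-\tilde P_0\sum_ia_i^2\Big|+O(1)\le C,$$
since $|\tilde P_0|=1/N_0$. By (15), on $\Omega$,
$$2\sum_k\|A_k\|_F^2\le\log(N_0/\eta)+O(\log\log n)\le\big(\tfrac12+o(1)\big)\log n.$$
Lemma 5.6 with $h=\eta/4$ and $\lambda=\sqrt n$ gives $\max_\Theta|S^\theta(0,n)|\le(\frac12+o(1))\sqrt n\log n$. We conclude with Lemma 5.3, Remark 1.4 and Lemma 4.1. ∎

### 5.3 Lower bound

Fix $\varepsilon\in(0,1/8)$. Set $k_0=n-\lfloor n^{1-\varepsilon}\rfloor$ and $k_1=n-\lfloor n^{1/2+\varepsilon}\rfloor$.

**Step 1: the family of weights.** Let $s_*=(4K)^{-1/2}$. Let each coordinate of $s\in\mathbb R^n$ range over $n$ equally spaced points spanning $[s_*/2,s_*]$. Put
$$a_i=s_i\big(\sqrt{1-s_i^2}-\mathrm is_i\big),\qquad N_0=\eta+\|s\|^2\le p/2,\qquad\delta=-\sqrt{p/N_0-1}+\mathrm i,$$
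$$d_i=(1/a_i-\delta)^{-1},\qquad b=\operatorname{Re}\Big(p/\delta-\sum_ia_i\Big).$$
The $d_i$ are real and lie in $[c,C]$, and $\delta$ solves (3) for $B=bI$ and $z=\mathrm i\eta$.

This is the only solution in $\mathbb C^+$. Indeed, every solution satisfies $\sum|a_i|^2<p/|\delta|^2$. Subtracting the equations of two distinct solutions would give $\sum a_ia_i'=p/(\delta\delta')$, contradicting Cauchy–Schwarz.

We have thus defined a set $\Theta$ of $n^n$ normalized parameters. Lemma 5.4 applies to all pairs at all times. Every $k\in[k_0,k_1]$ is regular, with $N_k\asymp n-k$ and $\vartheta_k=o(1)$.

**Step 2: variances and decorrelation.** Let $k_0\le k\le k_1$. We have $\sum_i|a_i\delta|^2\le p$ and $\operatorname{Im}(a_i\delta)\ge\operatorname{Re}a_i\ge c$. For $G'=G$ it follows that
$$\frac1{|\tilde P_k|}\ge N_0\operatorname{Re}\Big(1-\frac1p\sum_{i\le k}(a_i\delta)^2\Big)\ge\frac{2N_0}p\sum_{i\le k}\big(\operatorname{Im}(a_i\delta)\big)^2\ge cn.$$
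By (15), on $\Omega$,
$$2\sum_{k_0<l\le k}\|A_l^\theta\|_F^2=V_k+o(\log n),\qquad V_k=\log\frac{n-k_0}{n-k}.\tag{18}$$

Say that $\theta'$ is *$k$-near* $\theta$ if $\operatorname{dist}(s',\mathbb Rs)^2\le(n-k)\log n$. If it is not, then with or without conjugation
$$1/|\tilde P_k|\ge\|s\|\|s'\|-s^Ts'\ge\tfrac14(n-k)\log n.$$
For such a pair, Lemma 5.4 gives on $\Omega$
$$\operatorname{Tr}A_{k+1}^\theta A_{k+1}^{\theta'}=o\big(1/(n-k)\big).\tag{19}$$
The points $k$-near a given $\theta$ are covered by $O(n)$ balls of radius $2\sqrt{(n-k)\log n}$. By a volume count, their proportion in $\Theta$ is at most
$$\exp\Big(-\frac n2\log\frac n{n-k}+o(n\log n)\Big).\tag{20}$$

**Step 3: the Gibbs measure is spread out.** Define the mean-one martingales
$$Z_k^\theta(\beta)=\exp\Big(\beta S^\theta(k_0,k)-\sum_{k_0<l\le k}\psi_l(\beta A_l^\theta)\Big),\qquad Z_k(\beta)=\frac1{|\Theta|}\sum_\theta Z_k^\theta(\beta).$$
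By (17) and (18), on $\Omega$ and for $0\le\beta\le\sqrt n$,
$$\log Z_k^\theta(\beta)=\beta S^\theta(k_0,k)-\tfrac12\beta^2V_k+o(n\log n).\tag{21}$$
Take $\beta=\sqrt n$, and write $n-k=n^{1-\sigma}$, so that $\sigma\le1/2$. Apply Lemma 5.6 with $h=c(n-k)$ and $\lambda=(1+\varepsilon)\sqrt n$. With probability $1-o(1)$, for all $k\in[k_0,k_1]$ and $\theta\in\Theta$,
$$\frac{2\log Z_k^\theta}{n\log n}\le\frac\sigma{1+\varepsilon}+\varepsilon(\sigma-\varepsilon)+o(1)\le\sigma-\frac{\varepsilon^2}2+o(1).\tag{22}$$
Suppose that, in addition,
$$\log Z_k\ge-\tfrac1{16}\varepsilon^2n\log n.\tag{23}$$
By (20) and (22), the probability measure $\mu(\theta)=Z_k^\theta/(|\Theta|Z_k)$ then gives mass at most $e^{-n}$ to the points $k$-near any given parameter.

**Step 4: the partition function decreases slowly.** Let $k_0\le k<k_1$ and condition on $x_1,\dots,x_k$. Assume that (22) and (23) hold at time $k$, and that the matrices $A^\theta=A_{k+1}^\theta$ satisfy (15), (16) and (19). Put $\gamma=n/(n-k)\in[n^\varepsilon,\sqrt n]$ and $x=x_{k+1}$. Write
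$$\rho=\frac{Z_{k+1}}{Z_k}=\sum_\theta\mu(\theta)e^{f_\theta},\qquad f_\theta=\beta\zeta_{k+1}(A^\theta)-\psi_{k+1}(\beta A^\theta).$$
Then $\mathbb E\rho=1$, and Lemma 5.5 gives
$$\log\mathbb Ee^{f_\theta+f_{\theta'}}=2n\operatorname{Tr}A^\theta A^{\theta'}+o(\gamma).$$
This is $o(\gamma)$ for pairs that are not $k$-near and $O(\gamma)$ for the others. Hence $\mathbb E\rho^2\le e^{o(\gamma)}$. By the Paley–Zygmund inequality, $\mathbb P(\rho\ge1/2)>e^{-q_0}$ for some $2\le q_0=o(\gamma)$.

To deduce a bound on $\mathbb E\log\rho$, let $\mu_x(\theta)=\mu(\theta)e^{f_\theta}/\rho$ and $U=\sum_\theta\mu_x(\theta)\|A^\theta x\|^2$. Then $\|\nabla\log\rho\|^2\le4nU$. For $t=c(n-k)^2$, Jensen's inequality, used twice, and (1) give
$$\mathbb Ee^{tU}\le\sum_{\theta,\theta'}\mu(\theta)\mu(\theta')\,\mathbb E\exp\big(f_\theta-f_{\theta'}+t\|A^\theta x\|^2\big)\le e^{C(n-k)}.$$
Thus $\|U\|_{L^q}\le C/(n-k)$ for $q\le n-k$. The log-Sobolev inequality tensorizes, and implies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ for $q\ge2$ [AS94]. Therefore
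$$\|\log\rho-\mathbb E\log\rho\|_{L^q}\le C\sqrt{q\gamma}\qquad(2\le q\le n-k).$$
Taking $q=q_0$ with Markov's inequality, and then $q=2$, we obtain
$$\mathbb E\log\rho\ge-o(\gamma),\qquad\operatorname{Var}(\log\rho)\le C\gamma.$$

Stop at $k_1$, or at the first time one of the hypotheses of this step fails. The sum of the $\gamma$'s is $O(n\log n)$. The stopped value of $\log Z$ is therefore at least $-o(n\log n)$ plus a centered martingale of variance $O(n\log n)$. By Chebyshev's inequality, it violates (23) with probability $o(1)$. The other hypotheses hold at all times with probability $1-o(1)$. So (23) holds at $k_1$ with probability $1-o(1)$.

**Step 5: conclusion.** Let $V=V_{k_1}=(\frac12-2\varepsilon+o(1))\log n\ge\frac14\log n$. Suppose that $S^\theta(k_0,k_1)\le(1-\varepsilon)\sqrt n\,V$ for all $\theta$. Then (21) gives
$$Z_{k_1}(\sqrt n)\le Z_{k_1}\big((1-\varepsilon)\sqrt n\big)\exp\big(-\tfrac12\varepsilon^2nV+o(n\log n)\big).$$
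The first factor on the right is at most $n$ with probability at least $1-1/n$. This contradicts (23). Hence, with probability $1-o(1)$, some $\theta$ satisfies $S^\theta(k_0,k_1)>(1-\varepsilon)\sqrt n\,V$.

The times outside $(k_0,k_1]$ contribute at most $2\varepsilon\log n+C$ to $\sum w_k/N_k$. Use the exponential martingale with parameter $\sqrt{n/\varepsilon}$, inequality (1) and a union bound over $\Theta$. With probability $1-o(1)$, these times contribute at most $C\sqrt\varepsilon\sqrt n\log n$ in absolute value to every $S^\theta(0,n)$. Lemma 5.3 now gives
$$\max_\Theta|\Delta(\theta)|\ge\Big(\frac1{2\pi}-C\sqrt\varepsilon\Big)\sqrt n\log n$$
with probability $1-o(1)$. Finally, $|\Delta(bI,D)|\le\operatorname{Disc}(0,D)$, and the latter is invariant under positive scaling of $D$. Since $\varepsilon$ is arbitrary, Theorem 5.2 follows. ∎

## Conclusion

For concentrated data with $p\asymp n$, one may compute the spectrum of $XDX^T$ as if $D$ were deterministic, whatever procedure produced $D$. The resulting error is at most of order $\sqrt n\log n$ eigenvalues. For independent log-Sobolev entries, the worst procedure misplaces $(\frac1{2\pi}+o(1))\sqrt n\log n$ of them. We have not determined whether the same constant holds for all concentrated columns. Bounds of this kind also do not locate individual outliers, which depend on how $D$ was built.

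## Appendix. Proofs of the lemmas of Section 5

### A.1 Proof of Lemma 5.3

The point is that the noise in $y=N(\operatorname{Tr}G-\delta)$ is proportional to its damping. Consider one step from a good state. Write $P=\operatorname{Tr}G^2$ and $v=\operatorname{Im}\operatorname{Tr}G=1+O(u/N)$. From $G-G^*=2\mathrm iNGG^*$,
$$\operatorname{Tr}GG^*=\frac vN,\qquad\operatorname{Tr}G^2G^*=\frac{P-v/N}{2\mathrm iN},\qquad\|G^2\|_F^2=\frac{v/N-\operatorname{Re}P}{2N^2}.$$
Using $\operatorname{Im}a=-w=-|a|^2$, we find
$$N^2\|G^2-aPG\|_F^2=\tfrac12(v/N-\operatorname{Re}P)-v\operatorname{Im}(aP)+wN|P|^2(v-1).$$
Since $a^2=w(1-2\mathrm ia)$ and $|P|\le v/N$, this gives
$$wN^2\|G^2-aPG\|_F^2=\frac\gamma2+O\Big(\frac{wu}{N^2}\Big),\qquad\gamma=\Big(\frac wN-\operatorname{Re}(a^2P)\Big)_+\le\frac{3w}N.$$

Take $A=I$ in Lemma 2.1. By (8), $\|Y\|_F^2\le C(\gamma+wu/N^2)$. The predictable part of $y_+$ in (13) is $y(1-w/N+a^2P)+O(w\chi)$, whose modulus is at most $(1-\gamma)|y|+Cw\chi$. For $1\le\lambda\le cu$, (12) therefore yields
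$$\mathbb E\varphi(\lambda y_+)\le\varphi\big(\lambda(1-\gamma)|y|\big)\,e^{C\lambda^2\gamma+C\lambda w\chi}.$$
We have $(\log\varphi)'\ge c$ on $[1,\infty)$. When $|y|$ exceeds a large multiple of $\lambda$, the damping thus absorbs the factor $e^{C\lambda^2\gamma}$. In all cases,
$$\mathbb E\varphi(\lambda y_+)\le e^{C\lambda w\chi}\big(\varphi(\lambda y)+e^{C\lambda^2}\big).$$
Iterate from $y=0$, stopping when $|y|>u$. By (7), the probability of stopping is at most
$$3(n+1)\exp\big(-\lambda u/2+C\lambda^2+C\lambda(\log m+c_0u)\big).$$
For $\lambda=cu$ and $c_0$ small, this is at most $e^{-cu^2}$.

By Lemma 2.1, $L_\emptyset-L_{[n]}=S(0,n)+\sum_kr_k'$. The exponential bound of that lemma with $\lambda=c\eta$ shows that, up to the stopping time, $\sum_k|r_k'|\le Cu$ outside probability $e^{-cu^2}$. Equations (4) and (5) finish the proof. ∎

### A.2 Proof of Lemma 5.4

By Cauchy–Schwarz,
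$$1/|\tilde P_k|\ge\sqrt{N_0N_0'}-\sqrt{(N_0-N_k)(N_0'-N_k')}\ge\sqrt{N_kN_k'}.$$
By Lemma 5.3, we may stop when either state ceases to be good. Consider one step with $1/4\le N'/N\le4$. Let $P=\operatorname{Tr}GG'$, $\bar w=w+w'$ and $\bar s=\sqrt{\bar w}$. We claim that $J=N^2(P_+-P-aa'P^2)$ satisfies
$$\mathbb Ee^{\operatorname{Re}(\omega J)}\le e^{C|\omega|\bar wu/N}\qquad(|\omega|\le cu).\tag{24}$$
To see this, decompose
$$P_+-P=\operatorname{Tr}G'(G_+-G)+\operatorname{Tr}G(G_+'-G')+\operatorname{Tr}(G_+-G)(G_+'-G').$$
After multiplication by $N^2$, the first two terms satisfy the bound in (24). This follows from Lemma 2.1 and (12), with $A=NG'$ and $A=N'G$, conjugating if necessary.

For the third term, use (10) with $g=G^\circ x$ and $g'=G'^\circ x$:
$$N^2\operatorname{Tr}(G_+-G)(G_+'-G')=\hat a\hat a'(Ng^Tg')^2+O\big(\bar w/N+\bar s|\hat a|\|g\|^2+\bar s|\hat a'|\|g'\|^2\big).$$
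By (11), this is always $O(1)$. Let $\tau$ be the sum of $|\zeta(Y)|$ over
$$Y\in\{G^\circ,\ G'^\circ,\ NG^\circ G'^\circ,\ N(G^\circ)^*G^\circ,\ N(G'^\circ)^*G'^\circ\}.$$
It satisfies (9). When $\bar s\tau$ is small, we have
$$\hat a=a\big(1+O(\bar s\tau+u/N)\big),\qquad N\|g\|^2\le C(1+\tau),\qquad Ng^Tg'=NP+O(\tau+1/N),$$
and likewise for $\hat a'$ and $g'$. In all cases, $N^2$ times the third term equals
$$aa'N^2P^2+O\big(\bar wu/N+\bar w\tau+\min(\bar w\tau^2,\bar s\tau)\big).$$
The minimum is handled as in Lemma 2.1. By (9), $\mathbb Ee^{\lambda\bar w\tau}\le\exp(C\lambda\bar w/\sqrt N+C\lambda^2\bar w/N)$ for $\lambda\le cN$. Since $u\ge\sqrt N$, Hölder's inequality gives (24).

Now let $\Pi=NN'(P-\tilde P)$, which is initially zero. As $\tilde P_+=\tilde P+aa'\tilde P^2+O(\bar w/N^3)$,
$$\Pi_+=\Big(1-\frac wN\Big)\Big(1-\frac{w'}{N'}\Big)\big(1+aa'(P+\tilde P)\big)\Pi+\frac{N_+N_+'}{N^2}J+O(\bar w/N).$$
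Goodness and (2) give $|P|\le(1+Cu/N)(NN')^{-1/2}$. Hence
$$|aa'(P+\tilde P)|\le\Big(\frac wN+\frac{w'}{N'}\Big)\Big(1+\frac{Cu}N\Big).$$
The coefficient of $\Pi$ therefore has modulus at most $e^{C\bar wu/N^2}$. Let $F_k$ be the product of these deterministic bounds up to time $k$, so that $1\le F_k\le C$. For $\lambda=cu$, (24) shows that the stopped process
$$\varphi(\lambda\Pi_k/F_k)\exp\Big(-C\lambda u\sum_{l\le k}\bar w_l/N_{l-1}\Big)$$
is a supermartingale. By the maximal inequality and (7), $\max_k|\Pi_k|\le Cu\log n$ outside probability $e^{-cu^2}$. ∎

### A.3 Proof of Lemma 5.5

Write $\psi=\psi_k$ and $x=x_k$, with coordinates $x(j)$. Suppose first that $A$ has zero diagonal. For $t\in[0,1]$, let $\mathbb E_t$ denote expectation under the law tilted by $e^{tx^TAx}$, and set $h=Ax$.

The log-Laplace transform $f_j$ of $x(j)$ is convex and at most $Cs^2$, and its third derivative is bounded near $0$. Thus $f_j'(s)=s+O(\min(s^2,|s|))$. Conditioning on the other coordinates gives
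$$\frac d{dt}\psi(tA)=\sum_j\mathbb E_t\big[h_jf_j'(2th_j)\big]=2t\,\mathbb E_t\|h\|^2+O\Big(\mathbb E_t\sum_j\min(|h_j|^3,h_j^2)\Big).$$
The tilted law has relative entropy at most $\psi(2tA)\le C\|A\|_F^2$. The log-Sobolev inequality bounds the squared Wasserstein distance by a constant times the relative entropy [OV00]. So $x$ can be coupled with a tilted vector $\tilde x$ such that $\mathbb E\|A(x-\tilde x)\|^2\le C\|A\|^2\|A\|_F^2$.

Both functions of $h$ in the last display have gradient $O(\|h\|)$. Replacing $\mathbb E_t$ by $\mathbb E$ therefore costs $O(\|A\|\|A\|_F^2)$. Since $\mathbb E\|h\|^2=\|A\|_F^2$ and $\sum_j\mathbb E|h_j|^3\le C\|A\|\|A\|_F^2$, integration over $t$ gives
$$\psi(A)=\|A\|_F^2\big(1+O(\|A\|)\big).$$

In general write $A=A'+A''$, where $A''$ is the diagonal part. Convexity of $\psi$ gives
$$\psi(A)\le(1-\varepsilon)\psi\Big(\frac{A'}{1-\varepsilon}\Big)+\varepsilon\psi\Big(\frac{A''}\varepsilon\Big),$$
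$$\psi\big((1-\varepsilon)A'\big)\le(1-\varepsilon)\psi(A)+\varepsilon\psi\Big(-\frac{(1-\varepsilon)A''}\varepsilon\Big).$$
By (1), the terms involving $A''$ are $O(\varepsilon F^2)$. The lemma follows. ∎
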